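# Quantum dynamics on data below the kernel bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Sarovar recover geodesics from a point cloud by propagating coherent states with a Gaussian graph Laplacian, and treat the kernel width $\sqrt\epsilon$ as a lower limit for the wavelength $h$. We show that the logarithm of the same Markov matrix propagates far shorter waves along geodesics. Its resolution is set by the regularity of the embedding: the limit is $h\sim\epsilon^{s/(2s-1)}$ in the Gevrey class $s$, and $h\sim\epsilon$ for analytic manifolds. Beyond these scales the logarithm can fail to reproduce the kinetic energy. On an analytic manifold of dimension $\nu$, a sample of size $N\gg h^{-\nu}\log^3(1/h)$ suffices, and the exponent $\nu$ is optimal. We also obtain a Weyl law for the exponentially small eigenvalues of the kernel.

---

Kernel methods for manifold learning start by choosing a length. Samples closer than $\sqrt\epsilon$ count as neighbours, and the resulting Markov matrix imitates heat flow over a time of order $\epsilon$ [4]. Kumar and Sarovar [1–3] turned this matrix into a quantum propagator, under which a wave packet of wavelength $h$ follows a geodesic. They require $h\gg\sqrt\epsilon$, and explain this as an uncertainty principle: the kernel cannot resolve anything smaller than its own width.

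In this paper we ask whether that is so. The kernel damps a wave of length $h$ by roughly $e^{-\epsilon/2h^2}$, but does not annihilate it. Do these exponentially small eigenvalues, and their eigenvectors, still describe the intrinsic geometry? The usual comparison with the heat kernel cannot tell us, because its error is a power of $\epsilon$. The sampling error in operator norm is also much larger than the eigenvalues concerned.

We find that they do, down to a scale that depends on the regularity of the manifold. There are three ingredients: (i) estimates in which errors are measured against the kernel operator itself, (ii) a passage from commutators with the kernel to commutators with its logarithm, and (iii) the fact that sampling perturbs the kernel multiplicatively.

Section I treats the continuum and Section II treats data. Section III gives two examples, and Section IV discusses earlier work and limitations. Complete proofs are in the Supplementary Information (SI).

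## I. Quantum and classical dynamics below the bandwidth

Let $\mathcal M\subset\mathbb R^n$ be a smooth, compact, connected submanifold without boundary, of dimension $\nu\ge1$. Let $\Delta\ge0$ be its Laplace–Beltrami operator. We say that $\mathcal M$ is of *Gevrey class* $s\geq1$ if it is locally the graph of a map with $|\partial^\gamma g|\le C^{1+|\gamma|}\gamma!^s$. The case $s=1$ is real analyticity.

Let $T$ be the operator on $L^2(\mathcal M)$ with kernel

$$k(x,y)=(2\pi\epsilon)^{-\nu/2}e^{-|x-y|^2/2\epsilon},$$

where $|\cdot|$ is the ambient norm. It is positive and injective, since the Gaussian has positive Fourier transform.

For $x_0\in\mathcal M$ and a tangent vector $p_0$ at $x_0$, we use the extrinsic coherent state of [1],

$$\psi(x)=c_h\,e^{\mathrm i p_0\cdot(x-x_0)/h}\,e^{-|x-x_0|^2/2h},\qquad \|\psi\|=1 .$$

If $p_0\ne0$, we write $x_t=\exp_{x_0}(tp_0/|p_0|)$. Throughout, $h$ and $\epsilon$ tend to zero, and $a\ll b$ means $a/b\to0$.

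### A. The logarithmic Hamiltonian

Set

$$\beta=\epsilon/h^2,\qquad \rho=\epsilon/h,\qquad \delta=\sqrt h+\rho,\qquad E=-\beta^{-1}\log T .$$

If $T$ were exactly $e^{-\epsilon\Delta/2}$, then $E$ would be the kinetic energy $h^2\Delta/2$. We work in the window

$$c\,h^2\log(1/h)\le\epsilon\ll h^{2-1/s},\tag{1}$$

where $c>0$ is arbitrary. In the parametrization $\epsilon=h^{2+\alpha}$ of [1], which assumes $\alpha\ge1$, this window contains all of $-1/s<\alpha<0$.

**Proposition 1.** *Let $\mathcal M$ be of Gevrey class $s$ and assume (1). Uniformly in $x_0$ and in bounded $p_0$,*

$$\big\|\min\big(1,|E-\tfrac12|p_0|^2|\big)\,\psi\big\|=O(\delta).$$

**Theorem 1.** *Under the same assumptions, fix $p_0\neq0$ and $t\in\mathbb R$, and let $\psi_t=\exp\big(-\mathrm it\sqrt{2\max(E,0)}/h\big)\psi$. Then*

$$\int_{\mathcal M}|x-x_t|^2\,|\psi_t(x)|^2\,dx=O(\delta^2).$$

*Proof:* see SI, Secs. II.A and II.B. Conjugation by $T$ is an evolution for an imaginary time $\rho$. We compute its effect on position and momentum to first order in $\rho$, and recover the real-time Heisenberg equations from it.

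The logarithm is essential. The generator used in [1] corresponds to $(2/\epsilon)^{1/2}(1-e^{-\beta E})^{1/2}$. When $\beta\gg\log(1/h)$, it is within $o(1)$ of a constant at the energies given by Proposition 1, so it leaves the packet where it is.

### B. The role of regularity

The upper limit in (1) cannot be relaxed in Proposition 1. Say that the *energy collapses* if $\|\min(1,|E|)\psi\|\to0$ although $p_0\ne0$.

**Proposition 2.**

1. *If $\epsilon\gg h$, the energy collapses on every $\mathcal M$, for every $x_0$ and $p_0\neq0$.*
2. *Let $\epsilon(h)$ satisfy $h^2\log(1/h)\ll\epsilon\le h$. There are a smoothly embedded $\nu$-torus and a pair $(x_0,p_0)$ for which the energy collapses along a sequence $h\to0$. If also $\epsilon\gg h^{2-1/s}$, the torus can be taken of Gevrey class $s$.*

*Proof:* see SI, Sec. II.C.

Thus the scale $\sqrt\epsilon$ proposed in [1] is, up to a logarithm, a real barrier for the class of all smooth manifolds. Every Gevrey class improves on it by a power, and analytic manifolds reach the universal limit $h\sim\epsilon$.

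## II. Data-driven approximation of the dynamics

Let $v_1,\dots,v_N$ be independent samples from a smooth positive density $\mathsf p$ on $\mathcal M$. The density need not be Gevrey.

### A. Propagator

Fix $\lambda\in[0,1]$. Let $\breve T=(k(v_i,v_j))_{ij}$, and let $\breve\Sigma$ be the diagonal matrix of its row sums. The Markov matrix of [1] is

$$\breve T_\lambda=\breve D^{-1}\breve\Sigma^{-\lambda}\breve T\breve\Sigma^{-\lambda},$$

where the diagonal matrix $\breve D$ makes the rows sum to one. Almost surely its eigenvalues lie in $(0,1]$. We propagate with

$$\breve V_t=\exp\Big(-\mathrm it\sqrt{-\tfrac2\epsilon\log\breve T_\lambda}\Big).$$

This uses the same eigendecomposition as the algorithm of [1].

### B. Measurements of position and spectrum

Let $|\psi)=(\psi(v_i))_i$, and let $q_i$ be the probability vector proportional to $|[\breve V_t|\psi)]_i|^2$. Put

$$\theta=\sqrt{\frac{\log(1/h)}{Nh^\nu}} .$$

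We write $O_P$ for a bound that holds in probability.

**Theorem 2.** *Let $\mathcal M$ be of Gevrey class $s$, and assume (1) and $\theta\to0$. For fixed $x_0$, $p_0\ne0$ and $t$,*

$$\Big(\sum_iq_i|v_i-x_t|^2\Big)^{1/2}=O_P\Big(\sqrt h+\frac\epsilon h+\theta\Big(\frac h\epsilon+\log\frac1h\Big)\Big).$$

*Proof:* see SI, Sec. II.D.

The same bound holds for the error of the estimator of [1], namely the sample nearest to $\bar v=\sum q_iv_i$. Indeed, both $|\bar v-x_t|$ and $\min_i|v_i-\bar v|$ are at most the left side. The time $t$ may exceed the injectivity radius.

Write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue, and $\sigma_j$ for the $j$-th smallest eigenvalue of $\Delta$.

**Theorem 3.** *Let $\mathcal M$ be of Gevrey class $s$, and let $j=j(\epsilon)$ satisfy*

$$c\,\big(\epsilon^{-1}\log\epsilon^{-1}\big)^{\nu/2}\le j\ll\epsilon^{-\nu s/(2s-1)}.$$

*Then $-\frac2\epsilon\log\mu_j(T)=(1+o(1))\,\sigma_j$. If $N\gg j\log j$, the same holds in probability for $\mu_j(\breve T_\lambda)$.*

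*Proof:* see SI, Sec. II.E.

There are about $\epsilon^{-\nu/2}$ modes above the bandwidth. On an analytic manifold the law extends almost to the square of that number.

### C. Choice of parameters

For analytic $\mathcal M$, take $\epsilon=h/\log(1/h)$. By Theorem 2 the packet follows its geodesic as soon as

$$N\gg h^{-\nu}\log^3(1/h).$$

Up to the logarithm, this is one sample per cube of side $h$. No propagator can lower the exponent.

**Proposition 3.** *Suppose $h^{-\nu/2}\ll N\ll h^{-\nu}$. Fix $x_0$ and a time $0<t<\operatorname{inj}(x_0)$. There are no data-dependent matrices $\breve V$, with bounded condition number and independent of $p_0$, for which the position distribution of $\breve V|\psi)$ concentrates at $x_t$ in probability for every $p_0\ne0$.*

*Proof:* see SI, Sec. II.F.

For higher accuracy when $s<2$, take $\epsilon=h^{3/2}$ and $N\asymp h^{-\nu-2}\log(1/h)$. The packet then stays within its natural width $\sqrt h$ of the geodesic, and the error is $O_P\big((\log N/N)^{1/(2\nu+4)}\big)$.

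## III. Illustrations

### A. Sphere

On the unit sphere, $T$ acts on harmonics of degree $l$ by

$$\mu=\sqrt{2\pi/\epsilon}\;e^{-1/\epsilon}I_{l+(\nu-1)/2}(1/\epsilon).$$

If $\epsilon l\to y>0$, the uniform asymptotics of Bessel functions [18] give

$$\frac{-2\log\mu}{\epsilon l^2}\longrightarrow\frac2{y^2}\int_0^y\operatorname{arsinh}u\,du=1-\frac{y^2}{12}+\cdots .$$

The limit is less than one. So Theorem 3 fails at $j\asymp\epsilon^{-\nu}$, and its upper limit is sharp for $s=1$.

### B. Rippled torus

The example in Proposition 2 is

$$\iota(\vartheta)=\Big(e^{\mathrm i\vartheta_1},\dots,e^{\mathrm i\vartheta_\nu},\ \sum_je^{-\ell_j}e^{\mathrm iK_j\vartheta_1}\Big)\in\mathbb C^{\nu+1},\tag{2}$$

with rapidly increasing integers $K_j$.

Informally, the kernel can produce a wave of frequency $K=K_j$ in two ways. It can oscillate along the manifold, at a logarithmic cost of order $\epsilon K^2$. It can also read off the ripple in the last coordinate, at a cost of order $\ell_j$. The class $s$ allows $\ell_j=K^{1/s}$, and the costs cross at $\epsilon=K^{1/s-2}$. This is the exponent in (1).

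## IV. Discussion and Related Work

The closest work is [1–3], from which we take the states, the Markov matrix and the measurement. The consistency results in [1, 2] assume $\epsilon\le h^3$ and give accuracy $h$ from $N\gtrsim h^{-\gamma}$ samples, with $\gamma\ge19\nu/2+16$. On an analytic surface, Theorem 2 reduces the sample size guaranteed to carry a wave from $h^{-35}$ to $h^{-2}$. With the second choice of parameters above, it reduces the guaranteed error from $N^{-1/35}$ to $N^{-1/8}$. Both figures are up to logarithms. The earlier results need only a smooth manifold and allow other kernels. Kumar [2] already observes that the original propagator stalls below the bandwidth.

Existing comparisons between the Gaussian graph and heat flow have errors that are powers of $\epsilon$ [4–6]. For example, the eigenvalue bound of Wahl [5, Corollary 1] contains the term $\epsilon\sigma_j^2$, so it gives relative accuracy only for $j\ll\epsilon^{-\nu/2}$. Finer perturbation theory for kernel matrices is developed in [7], under hypotheses on the population spectrum. Here the main difficulty is to determine that spectrum.

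For small eigenvalues, upper bounds and rank bounds follow from approximation theory [8, 9]. Finski [10] proves that logarithms of Toeplitz operators on projective manifolds are asymptotically Toeplitz, and derives the distribution of their exponentially small eigenvalues. This is the nearest analogue we know of our study of $\log T$. We know of no earlier version of the threshold (1) or of propagation in that window.

Several tools are borrowed. Sampling a spectral band by matrix concentration is standard; see [11] for manifolds. Fourier representations of hyperbolic Schur multipliers are used in the theory of matrix means [12]. Multiplicative perturbations are the subject of relative perturbation theory [13]. Following a coherent state through its Heisenberg equations goes back to Hepp [14].

The results have three limitations. First, they use eigenvalues of size $e^{-O(\beta)}$, so the data and the arithmetic must be accurate to about $\beta$ digits. They describe the information in exact samples and make no claim about noisy ones. Second, we take $(x_0,p_0)$ as given, rather than estimating a tangent direction. Third, sharpness for $s>1$ is proved for the energy law, Proposition 1. We do not determine how packets move outside the window.

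## References

1. A. Kumar and M. Sarovar, *Manifold learning via quantum dynamics*, arXiv:2112.11161.
2. A. Kumar, *On a quantum-classical correspondence: from graphs to manifolds*, arXiv:2112.10748.
3. A. Kumar and M. Sarovar, *Shining light on data: geometric data analysis through quantum dynamics*, arXiv:2212.00682.
4. R. Coifman and S. Lafon, *Diffusion maps*, Appl. Comput. Harmon. Anal. 21 (2006).
5. M. Wahl, *A kernel-based analysis of Laplacian Eigenmaps*, arXiv:2402.16481.
6. X. Cheng and N. Wu, *Learning manifold diffusion semigroups from graph transition matrices*, arXiv:2605.25383.
7. B. Stankewitz and M. Wahl, *Higher-order spectral perturbation expansions II*, arXiv:2606.16373.
8. M. Belkin, *Approximation beats concentration?*, COLT (2018).
9. J. Altschuler and P. Parrilo, *Kernel approximation on algebraic varieties*, arXiv:2106.02755.
10. S. Finski, *Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry*, arXiv:2502.01554.
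11. A. McRae, J. Romberg and M. Davenport, *Sample complexity and effective dimension for regression on manifolds*, NeurIPS (2020).
12. F. Hiai and H. Kosaki, *Means for matrices and comparison of their norms*, Indiana Univ. Math. J. 48 (1999).
13. R.-C. Li, *Relative perturbation theory I, II*, SIAM J. Matrix Anal. Appl. 19, 20 (1998).
14. K. Hepp, *The classical limit for quantum mechanical correlation functions*, Commun. Math. Phys. 35 (1974).
15. H. Komatsu, *The implicit function theorem for ultradifferentiable mappings*, and *Ultradifferentiability of solutions of ordinary differential equations*, Proc. Japan Acad. A 55 (1979), 56 (1980).
16. J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
17. M. Zworski, *Semiclassical Analysis*, AMS (2012).
18. *NIST Digital Library of Mathematical Functions*, §10.41.

---

# Supplementary Information

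## I. Notation

| Symbol | Meaning |
|---|---|
| $z$ | $y-x$, for $x,y\in\mathcal M$ |
| $T[a]$ | Operator with kernel $a(x,y)k(x,y)$ |
| $\Pi=\Pi(x)$ | Orthogonal projection onto the tangent space at $x$ |
| $V_i,\ \tilde V_i,\ \hat p_i$ | $V_i=\nabla x_i$, $\ \tilde V_i=V_i+\frac12\operatorname{div}V_i$, $\ \hat p_i=-\mathrm ih\tilde V_i$, for $1\le i\le n$ |
| $b^\flat(x,y)$ | $b(y)-b(x)-\nabla b(x)\cdot z$ |
| Generator | A real Gevrey-$s$ function, or one of the $\hat p_i$ |
| $\mathcal A$ | Noncommutative polynomials in the generators and $h$ |
| $\dot Z$ | $\frac{\mathrm i}h[\frac12h^2\Delta,Z]$ |
| $P_A$ | Spectral projection of $E$ onto $(-\infty,A]$ |

Gevrey classes are closed under products, derivatives, composition, inverse functions and flows [15]. The constants are uniform on $\mathcal M$ by compactness.

Second-order Taylor expansion in normal coordinates gives the standard bounds

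$$\|T\|\le1+C\epsilon,\qquad\|(1-T)g\|\le C\epsilon\|g\|_{H^2},\qquad\|(1-T)g\|_\infty\le C\epsilon\|g\|_{C^2}.\tag{S1}$$

Generators are symmetric operators, and direct calculation gives

$$\dot b=-\mathrm ih\big(\nabla b\cdot\nabla-\tfrac12\Delta b\big),\qquad\dot x_a=\hat p_a,\qquad\dot{\hat p}_a\in\sum_{i,l}(V_i\Pi_{al})\,\hat p_i\hat p_l+h\mathcal A.\tag{S2}$$

The principal symbols of the last two relations are the geodesic equations. Under (1) we have $h\le\rho\to0$ and $\epsilon\le\rho^2$.

## II. Theoretical proofs

### A. Proof of Proposition 1

Fix $A>0$, and put $m=\lceil A\beta\rceil$ and $r=\sqrt{m\epsilon}\asymp\rho$. By (1),

$$m\to\infty,\qquad m^{s-1}r\asymp(\epsilon h^{1/s-2})^s\to0.\tag{S3}$$

Let $\mathcal N(u)=\|Tu\|+e^{-m}\|u\|$. We write $Y=O_T(a)$ if $\|Yu\|\le Ca\,\mathcal N(u)$ for all $u$. Constants may depend on $A$. Such a bound implies $\|YT^{-1}P_A\|=O(a)$.

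**Lemma 1.** *For a fixed multi-index $\gamma$, a Gevrey function $b$ and $Z\in\mathcal A$,*

$$T[z^\gamma]=O_T(\rho^{|\gamma|}),\qquad T[b^\flat z^\gamma]=O_T(\rho^{|\gamma|+2}),\qquad ZT=O_T(1).$$

*Proof.* Fix $u$ and set $a_j=r^{-j}\max_{|\gamma|=j}\|T[z^\gamma]u\|$. By Schur's test, a kernel bounded by $|z|^jk$, with $1\le j\le2m$, has norm at most $(C_0r)^j$. In particular $a_j\le C_0^j\|u\|$.

*Step 1: tangential derivatives.* Let $x(\tau)$ be the flow line of $V_i$ starting at $x$, and let $J(\tau)=\exp\frac12\int_0^\tau\operatorname{div}V_i$ along it. Then

$$\tilde V_i^mf(x)=\partial_\tau^m\big|_{\tau=0}J(\tau)f(x(\tau)).$$

For $1\le l\le m$, the $l$-th Taylor coefficients of $x(\cdot)$ and $J$ are at most $C^ll!^{s-1}\le C(Cm^{s-1})^{l-1}$. Replace both functions by their Taylor polynomials of degree $m$, which does not change the derivative. By (S3), these polynomials satisfy $|x(\tau)-x|\le Cr$ and $|J(\tau)|\le2$ for complex $|\tau|\le r$.

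The kernel $z^\gamma k$ is entire in $x$. After a complex shift of size $Cr$, its modulus is at most

$$e^{Cm}(|z|+Cr)^{|\gamma|}\epsilon^{-\nu/2}e^{-|z|^2/4\epsilon}.$$

Cauchy's estimate, Schur's test and $\epsilon m/r=r$ now give

$$\|(\epsilon\tilde V_i)^mT[z^\gamma]\|\le(C_1r)^mr^{|\gamma|}\qquad(|\gamma|\le m).$$

The operator $\tilde V_i$ is skew-adjoint. Apply the spectral theorem to the inequality $|\xi|^d\le\Lambda^d(1+|\xi/\Lambda|^m)$, with $\Lambda=eC_1r$. For $d\le m$ and $|\gamma|=j\le m$ this gives

$$\|(\epsilon\tilde V_i)^dT[z^\gamma]u\|\le(Cr)^dr^j\big(a_j+e^{-m}\|u\|\big).\tag{S4}$$

Taking $\gamma=0$ shows $\hat p_i^dT=O_T(1)$ for every fixed $d$. Since $\sum_i\hat p_i^{2d}$ is elliptic, the semiclassical elliptic estimate [17] gives $ZT=O_T(1)$.

*Step 2: Taylor remainders.* Expand $b$ in the chart $y\mapsto\Pi(x)z$:

$$b^\flat=\sum_{2\le|\gamma'|<m}b_{\gamma'}(x)z^{\gamma'}+R,\qquad\sum_{|\gamma'|=l}\|b_{\gamma'}\|_\infty\le C^ll!^{s-1},\qquad|R|\le C^mm!^{s-1}|z|^m .$$

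After enlarging $C$, the last bound also holds outside the chart, where $|z|$ is bounded below.

Put $\kappa=Cm^{s-1}r$, which tends to zero. We have $l!\le2m^{l-2}$ for $2\le l\le m$, and $\kappa^{m-2}C_0^{2m}\le e^{-m}$ for small $h$. Hence, for $|\gamma|=j\le m$,

$$\|T[b^\flat z^\gamma]u\|\le Cr^{j+2}\Big(\sum_{l=2}^{m-1}\kappa^{l-2}a_{j+l}+e^{-m}\|u\|\Big).\tag{S5}$$

*Step 3: closing the estimates.* Derivatives act on $x$. We have $\epsilon V_ik=(\Pi z)_ik$ and $z_i=(\Pi z)_i+x_i^\flat$, so

$$z_iz^\gamma k=\epsilon V_i(z^\gamma k)-\epsilon(V_iz^\gamma)k+x_i^\flat z^\gamma k .$$

Use (S4), (S5) and $\epsilon j\le r^2$. For $0\le j<m$, with $a_{-1}=0$, we get

$$a_{j+1}\le C\big(a_j+\mathcal N(u)\big)+a_{j-1}+Cr\sum_{l=2}^{m-1}\kappa^{l-2}a_{j+l}.$$

Fix a large constant $C_2\ge eC_0$ and let $a_*=\max_{0\le j\le2m}C_2^{-j}a_j$. The terms with $j=0$ or $j\ge m$ are at most $\mathcal N(u)$. For small $h$, the others are at most

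$$\big(C/C_2+C_2^{-2}+2CrC_2\big)a_*+(C/C_2)\,\mathcal N(u)\le\tfrac12\big(a_*+\mathcal N(u)\big).$$

Thus $a_*\le\mathcal N(u)$. This proves the first claim, and (S5) gives the second. ∎

In particular $\|ZP_A\|=O(1)$ for all $Z\in\mathcal A$. If $(u_j)$ is an orthonormal basis of $\operatorname{ran}P_A$, the semiclassical Sobolev inequality gives

$$\sup_x\sum_j|u_j(x)|^2=O(h^{-\nu}),\qquad\operatorname{rank}P_A=O(h^{-\nu}).\tag{S6}$$

**Lemma 2.** *For every generator $Z$, we have $[T,Z]=\mathrm i\rho\,\dot ZT+O_T(\rho^2)$.*

*Proof.* For a function, $[T,b]=\epsilon\nabla b\cdot\nabla T+T[b^\flat]$. Lemma 1 and (S2) give the claim.

For $\hat p_a$, write $U=V_a$, with components $U_l=\Pi_{al}$. Integration by parts gives

$$[T,\tilde U]=T\Big[\epsilon^{-1}(U(y)-U(x))\cdot z-\tfrac12\operatorname{div}U(x)-\tfrac12\operatorname{div}U(y)\Big].$$

By Lemma 1 this equals

$$\epsilon^{-1}\sum_{i,l}(V_iU_l)\,T[z_iz_l]-(\operatorname{div}U)\,T+O_T(\rho^3/\epsilon).$$

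Differentiating the kernel twice,

$$\epsilon^2V_iV_lk=\big[(\Pi z)_i(\Pi z)_l-\epsilon\Pi_{il}+\epsilon((V_i\Pi)z)_l\big]k .$$

Also $z_iz_l-(\Pi z)_i(\Pi z)_l=x_i^\flat z_l+x_l^\flat(\Pi z)_i$. So Lemma 1 gives

$$T[z_iz_l]=\epsilon^2V_iV_lT+\epsilon\Pi_{il}T+O_T(\rho^3).$$

Since $\sum(V_iU_l)\Pi_{il}=\operatorname{div}U$, we obtain

$$[T,\tilde U]=\epsilon\sum_{i,l}(V_iU_l)V_iV_lT+O_T(\rho^3/\epsilon).$$

Multiply by $-\mathrm ih$ and compare with (S2). ∎

**Lemma 3.**

1. *Given $Z,Z'\in\mathcal A$ and $A,d>0$, we have $\|Z'(1-P_{A'})ZP_A\|=O(h^d)$ for every sufficiently large $A'$.*
2. *For a generator $Z$ and real $F\in C_c^\infty(\mathbb R)$, in operator norm,*

$$\tfrac{\mathrm i}h[F(E),Z]=\dot ZF'(E)+O(\rho)=F'(E)\dot Z+O(\rho).$$

*The second statement is uniform over bounded families of $F$.*

*Proof.* (1) Let $Z$ be a generator, $Q=1-P_{A'}$ and $X=P_AZQ$. Lemmas 1 and 2, with parameter $A'$, give $\|[T,Z]Q\|\le C\rho e^{-A'\beta}$. From $TX=XT+P_A[T,Z]Q$ we get

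$$\|X\|\le e^{-(A'-A)\beta}(\|X\|+C\rho).$$

Since $\beta\ge c\log(1/h)$, the norm $\|X^*\|$ is smaller than any prescribed power of $h$ when $A'$ is large.

To insert $Z'$, take $v=QZP_Af$ with $\|f\|=1$ and use $\|Z'v\|^2\le\|v\|\,\|Z'^*Z'v\|$. The last factor is bounded by Lemma 1. A product $Z=Z_1Z_2$ is handled by induction, inserting $P_{A''}+(1-P_{A''})$ between the factors for an intermediate $A''$.

(2) Write $\bar Y=P_AYP_A$, and let $\mathcal DY=[\beta E,Y]$ for operators on $\operatorname{ran}P_A$. Lemma 2 gives

$$(e^{-\mathcal D}-1)\bar Z=\mathrm i\rho\overline{\dot Z}+O(\rho^2).$$

Subtracting this from its adjoint,

$$(\sinh\mathcal D)\bar Z=-\mathrm i\rho\overline{\dot Z}+O(\rho^2).$$

We use the identity

$$\varphi(\xi):=\frac\xi{\sinh\xi}=\frac\pi4\int_{\mathbb R}e^{\mathrm i\omega\xi}\operatorname{sech}^2\Big(\frac{\pi\omega}2\Big)\,d\omega .$$

Each $e^{\mathrm i\omega\mathcal D}$ is a unitary conjugation. Hence $\varphi(\mathcal D)$ is a contraction, and $\|\varphi(\mathcal D)Y-Y\|\le C\|\mathcal DY\|$. It follows that

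$$\mathcal D\bar Z=-\mathrm i\rho\,\varphi(\mathcal D)\overline{\dot Z}+O(\rho^2).\tag{S7}$$

In particular $\|\mathcal D\bar Z\|=O(\rho)$ for every generator and every $A$.

This last bound extends to all of $\mathcal A$. By part (1), inserting $P_{A'}$ between the factors of a compressed product changes it by $O(h^2)$. The commutator of this error with $\beta E$ is $O(\epsilon)$, and the Leibniz rule handles the main term.

Apply the extended bound to $\dot Z$. Then (S7) gives

$$\tfrac{\mathrm i}h[E,\bar Z]=\overline{\dot Z}+O(\rho),\qquad[E,\overline{\dot Z}]=O(h).$$

Write $F(\xi)=\int\hat F(\omega)e^{\mathrm i\omega\xi}d\omega$. Then

$$\tfrac{\mathrm i}h[F(E),\bar Z]=\int\mathrm i\omega\hat F(\omega)\int_0^1e^{\mathrm i\omega\tau E}\,\tfrac{\mathrm i}h[E,\bar Z]\,e^{\mathrm i\omega(1-\tau)E}\,d\tau\,d\omega=\overline{\dot Z}F'(E)+O(\rho).$$

For $A$ large compared with the support of $F$, part (1) removes the projections. The other ordering follows by taking adjoints. ∎

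*Proof of Proposition 1.* Put $E_0=|p_0|^2/2$ and $b=p_0\cdot(x-x_0)$. Let $\psi^\tau$ be the coherent state with momentum $\tau p_0$, so that $\psi^\tau=e^{\mathrm i\tau b/h}\psi^0$.

Choose a smooth nondecreasing $F$ with $F(\xi)=\xi$ for $|\xi|\le1$ and $F'$ compactly supported. Let $F_\tau=F(\cdot-\tau^2E_0)$ for $0\le\tau\le1$. On $[-1,\infty)$, which contains the spectrum of $E$, each $F_\tau$ is a constant plus a function in $C_c^\infty(\mathbb R)$. Lemma 3 gives

$$\frac d{d\tau}\Big(e^{-\mathrm i\tau b/h}F_\tau(E)\psi^\tau\Big)=e^{-\mathrm i\tau b/h}F_\tau'(E)\big(\dot b-\tau|p_0|^2\big)\psi^\tau+O(\rho).$$

By (S2), $|(\dot b-\tau|p_0|^2)\psi^\tau|\le C(|x-x_0|+h)|\psi^0|$. The derivative therefore has norm $O(\delta)$.

At $\tau=0$ we have $|F(E)|\le C|1-T|$. By (S1),

$$\|F(E)\psi^0\|\le C\epsilon\|\psi^0\|_{H^2}=O(\rho).$$

Integrating in $\tau$ gives $\|F(E-E_0)\psi\|=O(\delta)$. All bounds are uniform, because $b$ is an affine combination of the coordinates with bounded coefficients. ∎

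### B. Proof of Theorem 1

Choose real $\chi,G\in C_c^\infty(0,\infty)$ with $\chi=1$ near $E_0$ and $G(\xi)=\sqrt{2\xi}$ on $\operatorname{supp}\chi$. Set

$$f_t=e^{-\mathrm itG(E)/h}\chi(E)\psi .$$

Proposition 1 gives

$$\|\psi_t-f_t\|=O(\delta),\qquad\|(G'(E)-|p_0|^{-1})f_t\|=O(\delta).$$

Let $Z$ range over the $2n$ operators $x_a,\hat p_a$. Let $\zeta_Z(t)$ be the corresponding component of $(x_t,p_t)$, where $p_t=|p_0|\,dx_t/dt$. Put

$$w(t)=\sum_Z\|(Z-\zeta_Z(t))f_t\|.$$

We have $\|(Z-\zeta_Z(0))\psi\|=O(\sqrt h)$, and $[\chi(E),Z]=O(h)$ by Lemma 3. So $w(0)=O(\sqrt h)$. Lemma 3 also gives

$$\Big\|\frac d{dt}\,e^{\mathrm itG(E)/h}(Z-\zeta_Z)f_t\Big\|\le\Big\|\Big(\frac{\dot Z}{|p_0|}-\frac{d\zeta_Z}{dt}\Big)f_t\Big\|+C\delta .$$

We claim that the right side is at most $C(w+\delta)$. For $Z=x_a$ this is immediate from (S2). For $Z=\hat p_a$, use the geodesic equation, the Lipschitz continuity of $V_i\Pi_{al}$, and the identity

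$$\hat p_i\hat p_l-p_ip_l=\hat p_i(\hat p_l-p_l)+p_l(\hat p_i-p_i),\qquad p=p_t.$$

The vector $v=(\hat p_l-p_l)f_t$ satisfies $\|\hat p_iv\|\le C\|v\|+O(h)$, by Lemma 3(1) and the boundedness of $\hat p_iP_{A'}$. This proves the claim.

Gronwall's inequality gives $w(t)=O(\delta)$, and hence

$$\||x-x_t|\,f_t\|=O(\delta).\tag{S8}$$

Since $\mathcal M$ is bounded, the theorem follows. ∎

### C. Proof of Proposition 2

Put the origin at $x_0$. For an entire function $\Phi=\sum\Phi_\gamma\zeta^\gamma$ on $\mathbb C^n$, define the Fock norm

$$\|\Phi\|_*^2=\sum_\gamma|\Phi_\gamma|^2\epsilon^{|\gamma|}\gamma!=(\pi\epsilon)^{-n}\int_{\mathbb C^n}|\Phi|^2e^{-|\zeta|^2/\epsilon}.$$

We have

$$k(x,y)=(2\pi\epsilon)^{-\nu/2}\sum_\gamma e_\gamma(x)e_\gamma(y),\qquad e_\gamma(x)=\frac{x^\gamma e^{-|x|^2/2\epsilon}}{\sqrt{\epsilon^{|\gamma|}\gamma!}}.$$

By Cauchy–Schwarz, the function $f=\Phi e^{-|x|^2/2\epsilon}$ on $\mathcal M$ satisfies $|\langle u,f\rangle|\le\|\Phi\|_*\langle u,Tu\rangle^{1/2}$. Taking $u=(1-P_A)f$ gives

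$$\|(1-P_A)f\|\le e^{-A\beta/2}\|\Phi\|_*\qquad(A>0).$$

Also $E\ge-o(1)$ by (S1). So the energy collapses whenever $\psi$ is within $o(1)$ of such an $f$ with $\|\Phi\|_*\le e^{o(\beta)}$. In both parts $\beta\gg\log(1/h)$, so powers of $h$, such as $c_h$, do not affect this criterion.

(1) Let $\mathcal M\subset[-R,R]^n$ with $R\ge1$. The state $\psi/c_h$ corresponds to

$$\Phi(\zeta)=\exp\big(\mathrm ip_0\cdot\zeta/h-\zeta\cdot\zeta/2h+\zeta\cdot\zeta/2\epsilon\big).$$

Since $\epsilon\ge h$, Cauchy's estimate gives $|\Phi_\gamma|\le e^{C/h}(2nR)^{-|\gamma|}$.

Truncate the series at degree $d=\lceil C'/h\rceil$. For large $C'$, the error on $\mathcal M$ is at most $e^{C/h}2^{-d}\le e^{-1/h}$. The squared Fock norm of the truncation is at most

$$2e^{2C/h}(\epsilon d)^d=\exp O(h^{-1}\log\rho).$$

This is $e^{o(\beta)}$, because $\beta=\rho/h$ and $\rho\to\infty$.

(2) Use the embedding (2), translated so that $x_0=\iota(0)$ is the origin. Let $h_j=1/K_j$, and take $\ell_j=(\beta(h_j)\log K_j)^{1/2}$ in the smooth case and $\ell_j=K_j^{1/s}$ in the Gevrey case. In either case $\log K_j\ll\ell_j\ll\beta(h_j)$, so $\iota$ is smooth. In the second case it is Gevrey, since $\sum_KK^de^{-K^{1/s}}\le C^{d+1}d!^s$.

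Choose the $K_j$ inductively so that $\ell_{j+1}\ge\ell_j+j$. Let $p_0=\partial_1\iota(0)/|\partial_1\iota(0)|^2$. The phase $p_0\cdot(\iota(\vartheta)-x_0)$ is an odd function of $\vartheta_1$ alone, equal to $\vartheta_1+O(\vartheta_1^3)$. Hence at $h=h_j$,

$$\psi=c_h\,e^{\mathrm iK_j\vartheta_1}e^{-|x|^2/2h}+O_{L^2}(\sqrt h).$$

Let $w_1$ and $w_{\nu+1}$ be the first and last complex coordinates in (2), and put

$$Q_j=e^{\ell_j}\Big(w_{\nu+1}-\sum_{i<j}e^{-\ell_i}w_1^{K_i}\Big).$$

This is a polynomial in the real ambient coordinates. It equals $e^{\mathrm iK_j\vartheta_1}+o(1)$ uniformly on $\mathcal M$.

We may therefore approximate $\psi/c_h$ using $\Phi(\zeta)=Q_j(\zeta)e^{(1/\epsilon-1/h)\zeta\cdot\zeta/2}$. Since $\epsilon\le h\le1$,

$$\|\Phi\|_*^2\le(\pi\epsilon)^{-n}\int_{\mathbb C^n}|Q_j|^2e^{-|\zeta|^2}\le C_j\epsilon^{-n}e^{2\ell_j},$$

where $C_j$ depends only on $K_1,\dots,K_{j-1}$. If we also require $K_j\ge C_j$, this is $e^{o(\beta)}$. ∎

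### D. Proof of Theorem 2

Let $S=\breve D^{1/2}\breve T_\lambda\breve D^{-1/2}$, a symmetric matrix, and let $E_S=-\beta^{-1}\log S$. Define

$$J_0f=\big(f(v_i)/\sqrt{N\mathsf p(v_i)}\big)_i .$$

For deterministic $f$ we have $\mathbb E\|J_0f\|^2=\|f\|^2$. Fix a large $A$ and write $P=P_A$.

**Lemma 4.** *With probability tending to one, the following hold. Up to a common scalar, $\breve D_{ii}=\mathsf p(v_i)^{1-2\lambda}(1+O(\theta+\epsilon))$. Moreover*

$$S=WBTBW^*+S',$$

*where $W:\operatorname{ran}P\to\mathbb C^N$ is an isometry, $B$ is a positive operator on $\operatorname{ran}P$, and*

$$\|B-1\|+\|W-J_0P\|=O(\theta+\epsilon),\qquad0\le S'\le e^{-A\beta/3}.$$

*Proof.* For fixed smooth $g$, the variable $k(x,v_j)g(v_j)$ has size and variance $O(\epsilon^{-\nu/2})=O(h^{-\nu})$. Apply Bernstein's inequality on a net of polynomially small mesh, and then (S1). With probability tending to one,

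$$\sup_x\Big|\frac1N\sum_jk(x,v_j)g(v_j)-\mathsf p(x)g(x)\Big|=O(\theta+\epsilon).$$

Use this with $g=1$ and with $g=\mathsf p^{-\lambda}$. It gives the formula for $\breve D$, and it shows that

$$S_{ij}=\sqrt{w_i}\,k(v_i,v_j)\sqrt{w_j},\qquad w_i=\frac{\breve\Sigma_{ii}^{-2\lambda}}{\breve D_{ii}}=\frac{1+O(\theta+\epsilon)}{N\mathsf p(v_i)}.$$

Let $Jf=(\sqrt{w_i}f(v_i))_i$, and let $u_j$ be orthonormal eigenfunctions of $T$. Mercer's theorem gives $S=\sum_j\mu_j(T)(Ju_j)(Ju_j)^*$.

The matrix Chernoff inequality [16] states the following. A sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$ and with total mean $1$, deviates from $1$ by more than $y\le1$ with probability at most $2de^{-y^2/3R}$.

By (S6), it applies to $(J_0P)^*(J_0P)$ with $d=O(h^{-\nu})$ and $R=O(1/Nh^\nu)$. The deviation is therefore $O(\theta)$. The polar decomposition $JP=WB$ then has the stated properties.

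The remaining terms of the Mercer sum form $S'\ge0$. With $J_0$ in place of $J$, which changes the trace by at most a factor of two, the expected trace is

$$\operatorname{tr}T(1-P)\le e^{-A\beta/2}\operatorname{tr}T^{1/2}\le h^{-C}e^{-A\beta/2}.$$

Here $C$ is independent of $A$, by Weyl's law and $\mu_j(T)\le\|(1+\Delta)^{2\nu}T\|(1+\sigma_j)^{-2\nu}$. For large $A$, Markov's inequality completes the proof. ∎

**Lemma 5.** *Let $G\in C_c^\infty(0,A/10)$ be real, and let $F$ be either $G$ or $e^{-\mathrm itG/h}$. On the event of Lemma 4,*

$$\|F(E_S)W-WF(E)P\|=O(\eta),\qquad\eta=h+(\theta+\epsilon)\big(\rho^{-1}+\log(1/h)\big).$$

*Proof.* We first remove $S'$. The function $g(\mu)=G(-\beta^{-1}\log\mu)$, extended by zero, has two derivatives of size $O(e^{A\beta/5})$. Its Fourier representation gives, for self-adjoint $X$ and $Y$,

$$\|g(X)-g(Y)\|\le C(\|g'\|_2+\|g''\|_2)\|X-Y\|.$$

So removing $S'$ changes $g(S)$ by $O(e^{-2A\beta/15})$, which is $O(h^2)$ for large $A$. It changes $e^{-\mathrm itg(S)/h}$ by $O(h)$.

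It remains to compare $BTB$ with $T$ on $\operatorname{ran}P$. Let $X=\log B$, and for $0\le\tau\le1$ put

$$M_\tau=B^\tau TB^\tau,\qquad H_\tau=-\log M_\tau,\qquad \Phi=F(\cdot/\beta).$$

Then $\partial_\tau M_\tau=XM_\tau+M_\tau X$ and $\|H_\tau\|=O(\beta)$. In an eigenbasis of $H_\tau$, with eigenvalues $\xi_a$, the divided-difference formula for the derivative of a matrix function gives

$$[\partial_\tau\Phi(H_\tau)]_{ab}=-\big(\Phi(\xi_a)-\Phi(\xi_b)\big)\coth\Big(\frac{\xi_a-\xi_b}2\Big)X_{ab},$$

interpreted as a limit when $\xi_a=\xi_b$. Expand

$$\coth\frac\xi2=\frac2\xi+\sum_{l\ge1}\frac{4\xi}{\xi^2+c_l^2},\qquad c_l=2\pi l .$$

The first term contributes the derivative of the matrix function $\Phi$ in the direction $-2X$. By the Fourier bound for $G$ and Duhamel's formula, its norm is $O(\|X\|/\beta h)=O(\|X\|/\rho)$.

For the other terms, entrywise multiplication by $\Phi(\xi_a)-\Phi(\xi_b)$ has norm at most $2\|F\|_\infty$. Also

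$$\frac\xi{\xi^2+c_l^2}=\int_0^\infty e^{-c_l\omega}\sin(\omega\xi)\,d\omega=\frac\xi{c_l}\int_0^\infty e^{-c_l\omega}\cos(\omega\xi)\,d\omega .$$

With $\xi=\xi_a-\xi_b$, multiplication by $e^{\mathrm i\omega\xi}$ is an isometry, and multiplication by $\xi$ has norm $O(\beta)$. So the $l$-th multiplier has norm $O(\min(1/l,\beta/l^2))$. These norms sum to $O(\log\beta)=O(\log(1/h))$.

Finally, integrate in $\tau$ and use $\|X\|=O(\theta+\epsilon)$. ∎

*Proof of Theorem 2.* Take $\chi$, $G$ and $f_t$ as in Sec. II.B, and choose $A$ large enough for Lemma 5 to apply to both $\chi$ and $G$. By Lemma 4, a scalar multiple $\phi$ of $\breve D^{1/2}|\psi)$ has entries

$$\phi_i=(1+O(\theta+\epsilon))\,\big[J_0\big((\mathsf p/\mathsf p(x_0))^{1-\lambda}\psi\big)\big]_i .$$

The function being sampled is within $O(\delta)$ of $f_0$ in $L^2$. Hence $\phi=Wf_0+O_P(\delta+\theta)$, and $\|\phi\|\to1$ in probability.

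By Lemma 5, $Wf_0=\chi(E_S)WP\psi+O(\eta)$. On the range of $\chi(E_S)$ we have $\sqrt{2E_S}=G(E_S)$. Using Lemma 5 again, and then Lemma 4,

$$e^{-\mathrm it\sqrt{2E_S}/h}\phi=Wf_t+O_P(\delta+\eta)=J_0f_t+O_P(\delta+\eta).$$

By (S8), $\|J_0(|x-x_t|f_t)\|=O_P(\delta)$.

The vector $\breve V_t|\psi)$ is proportional to $\breve D^{-1/2}e^{-\mathrm it\sqrt{2E_S}/h}\phi$, and $\breve D$ is diagonal with bounded condition number. The left side of the theorem is therefore $O_P(\delta+\eta)$. Since $\epsilon(\rho^{-1}+\log(1/h))=O(\delta)$, this is the stated bound. ∎

### E. Proof of Theorem 3

Set $h=j^{-1/\nu}$. Then (1) holds.

Let $\psi_{x,p}$ be the coherent state at $(x,p)$, smoothly cut off to the chart $y\mapsto\Pi(x)(y-x)$. The cutoff changes it by $O(h^\infty)$. In this chart, $p\mapsto\langle\psi_{x,p},f\rangle$ is a Fourier transform, and the volume density is $1+O(|y-x|^2)$. Apply Plancherel's theorem and integrate over $x$:

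$$\int|\langle\psi_{x,p},f\rangle|^2\frac{dp\,dx}{(2\pi h)^\nu}=(1+o(1))\|f\|^2.$$

With the extra weight $|p|^2$, the integral is at most $C(\|f\|^2+\|h\nabla f\|^2)$.

Take real $F\in C_c^\infty(\mathbb R)$, apply these facts to $f=F(E)u_l$, and sum over the eigenfunctions $u_l$ of $T$. By Lemma 1 and (S6), for each fixed $R$,

$$(2\pi h)^\nu\operatorname{tr}F(E)^2=\int_{|p|\le R}\|F(E)\psi_{x,p}\|^2\,dp\,dx+O(R^{-2})+o(1).$$

By Proposition 1, the integrand tends to $F(|p|^2/2)^2$. Let $R\to\infty$ and approximate indicator functions. For each $A>0$ we find

$$(2\pi h)^\nu\operatorname{rank}P_A\to\operatorname{vol}\{(x,p):|p|^2/2\le A\}.$$

Weyl's law gives the same limit for the counting function of $h^2\Delta/2$. Since $j=h^{-\nu}$, the $j$-th eigenvalues of $E$ and of $h^2\Delta/2$ converge to the same positive number. This is the first assertion.

If $N\gg j\log j$, then $\theta\to0$. Choose $A$ so large that Lemma 4 holds and $\mu_j(T)\ge e^{-A\beta/10}$. By the min–max principle, $\mu_j(S)/\mu_j(T)\to1$ in probability. The matrices $S$ and $\breve T_\lambda$ are similar, which gives the second assertion. ∎

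### F. Proof of Proposition 3

Let $\chi$ be a smooth probability density on the tangent space at $x_0$, supported in a small ball about a unit vector. For $\pm p_0\in\operatorname{supp}\chi$, the endpoints $x_t$ lie in disjoint open sets $\Omega_\pm$.

Drop the constant $c_h$, put $g_i=e^{-|v_i-x_0|^2/2h}$, and define

$$R_\pm=\int\chi(\pm p_0)\,|\psi)(\psi|\,dp_0 .$$

Both matrices have diagonal $(g_i^2)$. Their common trace $\tau$ has mean of order $Nh^{\nu/2}\to\infty$ and variance at most its mean. So $\tau\asymp Nh^{\nu/2}$ with probability tending to one.

The off-diagonal entries have modulus $g_ig_l|\hat\chi(\Pi(x_0)(v_i-v_l)/h)|$, where $\hat\chi$ is the characteristic function of $\chi$. The trace norm is at most the sum of the Euclidean norms of the rows, so

$$\|R_+-R_-\|_1\le2\sum_ig_i\Big(\sum_{l\ne i}g_l^2\,\big|\hat\chi\big(\Pi(x_0)(v_i-v_l)/h\big)\big|^2\Big)^{1/2}.$$

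Given $v_i$, the inner sum has expectation $O(Nh^\nu)$. To see this, integrate in the projection chart at $x_0$, outside which $g_l$ is exponentially small. Hence

$$\tau^{-1}\|R_+-R_-\|_1=O_P\big(\sqrt{Nh^\nu}\big)=o_P(1).$$

Suppose that matrices $\breve V$ as in the statement exist. Normalize them so that $\|\breve V\|=1$ and $\|\breve V^{-1}\|\le C$, and put $Y=\breve V^*1_{\Omega_+}\breve V$. By the assumed concentration and dominated convergence in $p_0$,

$$\tau^{-1}\operatorname{tr}YR_+\ge C^{-2}-o_P(1),\qquad\tau^{-1}\operatorname{tr}YR_-=o_P(1).$$

Since $\|Y\|\le1$, this contradicts the trace-norm bound. ∎
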